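\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\thres}{\mathrm{thres}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Test Power of Neural Tangent Kernel MMD by Gaussian Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cheng and Xie on the level and power of the two-sample test based on the Maximum Mean Discrepancy (MMD) with the neural tangent kernel (NTK). The statistic is a squared norm, and averaging over one Gaussian vector bounds the exponential moment of the squared sampling error. Both error probabilities then follow from Markov's inequality, with the original threshold, sample size and constants. The proof uses no U-statistic, martingale or quoted concentration inequality. It also shows that the hypothesis on the squared integrals of the kernel can be removed. With one more elementary estimate, we recover the two companion theorems on data splitting.
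\end{abstract}

\section{Introduction}

Kernel Maximum Mean Discrepancy (MMD) compares two samples through the distance between their mean feature vectors \cite{gretton}. Cheng and Xie \cite{CX} showed that briefly training a neural network approximately computes the MMD whose kernel is the neural tangent kernel (NTK) \cite{jacot}. Their main statistical result \cite[Theorem 3.1]{CX} bounds the Type-I and Type-II errors of the NTK-MMD test at finite sample size. Its proof divides the kernel matrix into three blocks and removes the diagonal entries. It then applies to each block a Bernstein inequality for U-statistics, obtained by decoupling \cite{hoeffding,CXmanifold}, and takes a union bound.

The shortest route we know in the literature to bounds of this kind treats the MMD as a norm. One estimates the expected norm of the sampling error and then applies McDiarmid's inequality \cite{mcdiarmid}. This is the approach of Gretton et al.\ \cite{gretton}, and compact versions appear in \cite[Proposition 12]{bach} and \cite[Lemma 1]{nguyen}. Much of its work is inside the quoted inequality, whose usual proof needs a Doob martingale, a bound on its increments, Hoeffding's lemma and successive conditioning. Alternatively, one can follow the hyperbolic cosine of the norm along the partial sums, either directly \cite{pinelis} or after symmetrization \cite[Lemma C.1]{alloc}.

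A different classical device writes the exponential of a squared norm as a Gaussian average of exponentials of linear forms. Hsu, Kakade and Zhang \cite{HKZ} and Mollenhauer and Schillings \cite{MS} use it for sub-Gaussian vectors, and these are the arguments closest to ours. They assume a sub-Gaussian variance proxy and diagonalize the resulting Gaussian quadratic form.

The proof below rests on two observations. First, for bounded feature vectors the Gaussian device needs neither a variance proxy nor a diagonalization, because convexity reduces the whole sample to a single feature vector. Second, \cite[Theorem 3.1]{CX} contains a sample size condition that keeps Bernstein's inequality in its sub-Gaussian range. The same condition makes a bound that ignores the variance sufficient.

The results are as follows:
(i) We prove \cite[Theorem 3.1]{CX} with its original constants, using elementary convexity inequalities, two Gaussian integrals and Markov's inequality. The complete argument consists of Appendices \ref{app:A} and \ref{app:main}.
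(ii) We remove the hypothesis on the squared integrals of the kernel, and one of the three conditions on the sample size is never used.
(iii) We deduce the guarantees with data splitting \cite[Theorems 3.2 and 3.3]{CX} from the same estimate and one bound on linear forms.

Dimension-free concentration of bounded vectors is well known, and McDiarmid's inequality gives a better exponent in the far tail than our lemma does. What we offer is the short derivation and the reduction of the theorem to it. Like the theorems being reproved, our statements concern the exact NTK statistic. Its approximation by a trained network \cite[Proposition 2.1]{CX} is a separate matter and is not used.

\section{Method}\label{sec:method}

\subsection{Preliminary: the two-sample test}

Let $p$ and $q$ be distributions on $\calX\subset\R^d$. We observe independent samples $x_1,\dots,x_{n_X}\sim p$ and $y_1,\dots,y_{n_Y}\sim q$, with empirical measures $\hat p$ and $\hat q$, and put $n=n_X+n_Y$. For a kernel $K$, the empirical and population squared MMD are
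\[
\hat T=\iint K\,d(\hat p-\hat q)\,d(\hat p-\hat q),
\qquad
\delta_K=\iint K\,d(p-q)\,d(p-q).
\]
The test rejects $H_0:p=q$ in favor of $H_1:p\ne q$ when $\hat T>t_{\thres}$. The target level is $\alpha\in(0,1)$.

\subsection{NTK-MMD statistic as a squared norm}

Let $f(x;\theta)$ be a network with parameters $\theta\in\R^M$ and a fixed initialization $\theta(0)$. Its NTK is
\[
K(x,x')=\ip{\phi(x)}{\phi(x')},\qquad \phi(x):=\nabla_\theta f(x;\theta(0))\in\R^M .
\]
Throughout we use the normalization of \cite{CX}, namely $K(x,x)=\|\phi(x)\|^2\le1$ on $\calX$. Define
\[
\hat w:=\frac1{n_X}\sum_{i=1}^{n_X}\phi(x_i)-\frac1{n_Y}\sum_{j=1}^{n_Y}\phi(y_j),
\qquad w:=\E\hat w,\qquad Z:=\hat w-w .
\]
By bilinearity,
\[
\hat T=\|\hat w\|^2,\qquad \delta_K=\|w\|^2 .
\]
Both errors of the test will be controlled through the single random variable $\|Z\|^2$.

\subsection{Gaussian linearization of the sampling error}

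The next lemma is the only probabilistic estimate needed for the main theorem, and the proposition specializes it to $Z$. Both are proved in Appendix \ref{app:A}.

\begin{lemma}[Exponential moment]\label{lemma:key}
Let $v_1,\dots,v_n$ be independent random vectors in the closed unit ball of $\R^M$, and let $a_1,\dots,a_n$ be real numbers with $\sum_i a_i^2=1$. Then $S:=\sum_i a_i(v_i-\E v_i)$ satisfies
\[
\E\, e^{3\|S\|^2/16}\le 2 .
\]
\end{lemma}

\begin{proposition}[Concentration of $\hat w$]\label{prop:conc}
If $n_X,n_Y\ge N>0$, then $\E\, e^{3N\|Z\|^2/32}\le2$, and
\begin{equation}\label{eq:tail}
\Pr\big[\|Z\|^2\ge r\big]\le 2e^{-3Nr/32}\qquad\text{for every } r\in\R .
\end{equation}
\end{proposition}

\begin{remark}[Infinite width]
The lemma extends to vectors in $\ell^2$: apply it to the first $M$ coordinates and use monotone convergence, as in \cite[Appendix A]{MS}. Hence Theorem \ref{thm:power} below holds for every measurable positive semi-definite kernel with $K(x,x)\le 1$ and a separable feature space.
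\end{remark}

\section{Level and power of NTK-MMD}\label{sec:theory}

The theorems of \cite{CX} involve a constant $0<\nu\le1$, which is assumed there to satisfy
\begin{equation}\label{eq:nu}
\E_{x\sim p,\,y\sim p}K(x,y)^2\le\nu,\qquad
\E_{x\sim p,\,y\sim q}K(x,y)^2\le\nu,\qquad
\E_{x\sim q,\,y\sim q}K(x,y)^2\le\nu .
\end{equation}
We number the theorems as in \cite{CX}. In each sample size condition, $\delta_K$ is the value under the alternative. The bounds under $H_0$ use only the requirements that do not involve $\delta_K$. Proofs are in Appendix \ref{app:B}.

\subsection{The test without data splitting}

\begin{theorem}[Test power of $\hat T$]\label{thm:power}
Let $n_X,n_Y\ge cn$ for some $c>0$, and let $\delta_K>0$ under $H_1$. Take any $\nu>0$ and $\lambda_2>0$, and put
\[
\lambda_1=\sqrt{8\log(4/\alpha)},\qquad
t_{\thres}=\frac4{cn}+4\lambda_1\sqrt{\frac{\nu}{cn}} .
\]
If
\begin{equation}\label{eq:cond}
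n>\frac1c\max\left\{\frac{\max\{\lambda_1,\lambda_2\}^2}{9\nu},\
\frac{\nu}{\delta_K^2}\big(8(\lambda_1+\lambda_2)\big)^2\right\},
\end{equation}
then $\Pr[\hat T>t_{\thres}]\le\alpha$ under $H_0$, and $\Pr[\hat T\le t_{\thres}]\le3e^{-\lambda_2^2/8}$ under $H_1$.
\end{theorem}

This contains \cite[Theorem 3.1]{CX}. That theorem has the same threshold and conclusions, and assumes in addition \eqref{eq:nu}, $\nu\le1$, $n>8/(c\delta_K)$ and $n_X,n_Y\ge cn+1$.

\begin{remark}[A threshold without $\nu$]
Put $N=\min\{n_X,n_Y\}$. For an arbitrary threshold $t$, the proof bounds the two errors by $2e^{-3Nt/32}$ and $2e^{-3N(\delta_K/2-t)/32}$. Thus $t=\frac{32}{3N}\log\frac2\alpha$ gives level $\alpha$, and the Type-II error is at most $\beta$ once $N\ge\frac{64}{3\delta_K}\log\frac4{\alpha\beta}$. The order $1/\delta_K$ agrees with what the bounds of \cite{gretton} give.
\end{remark}

\subsection{The test with data splitting}

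Divide each sample into two parts, independently of the observed values. The first parts form the training set $\calD_{tr}$ and the second parts form the test set $\calD_{te}$. Let $\hat w_1$ and $\hat w_2$ be the vector $\hat w$ computed from $\calD_{tr}$ and $\calD_{te}$ respectively. The asymmetric statistic of \cite{CX} is
\[
\hat T_a=\ip{\hat w_1}{\hat w_2}.
\]
In the next two theorems we keep the hypotheses of \cite{CX}: each of the four parts has at least $c_an$ points for some $c_a>0$, condition \eqref{eq:nu} holds with $0<\nu\le1$, and $\delta_K>0$ under $H_1$. The two settings are called ``test-only bootstrap'' and ``full bootstrap'' there. In both, the thresholds analyzed are deterministic.

\begin{theorem}[Test power of $\hat T_a$, conditional on $\calD_{tr}$]\label{thm:cond}
Let $0<\gamma<1$ and $\lambda_2>0$, and put
\[
\lambda_0=\sqrt{4\log(8/\gamma)},\qquad
\lambda_1=\sqrt{4\log(4/\alpha)},\qquad
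t_{\thres}=4\big(\sqrt{1.1}\,\lambda_1+\lambda_0\big)\sqrt{\frac{\nu}{c_an}} .
\]
Assume that
\begin{equation}\label{eq:cond2}
n>\frac1{c_a}\max\left\{
\frac18\Big(\frac{\lambda_0}{0.1\nu}\Big)^2,\
\frac{\max\{\lambda_0,\lambda_1,\lambda_2\}^2}{9\nu},\
\frac{16\nu}{\delta_K^2}\big(2\lambda_0+\sqrt{1.1}(\lambda_1+\lambda_2)\big)^2\right\}.
\end{equation}
Then, under either hypothesis, the corresponding bound below holds with probability at least $1-\gamma$ over $\calD_{tr}$:
\[
\Pr[\hat T_a>t_{\thres}\mid\calD_{tr}]\le\alpha\ \text{ under }H_0,
\qquad
\Pr[\hat T_a\le t_{\thres}\mid\calD_{tr}]\le4e^{-\lambda_2^2/4}\ \text{ under }H_1 .
\]
\end{theorem}

\begin{theorem}[Test power of $\hat T_a$, unconditional]\label{thm:full}
Let $\lambda_2>0$, and put $\lambda_1=\sqrt{8\log(4/\alpha)}$ and $t_{\thres}=4\lambda_1\sqrt{\nu/(c_an)}$. If
\begin{equation}\label{eq:cond3}
n>\frac1{c_a}\max\left\{\frac{\max\{\lambda_1,\lambda_2\}^2}{9\nu},\
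\frac{\nu}{\delta_K^2}\big(4(\lambda_1+\lambda_2)\big)^2\right\},
\end{equation}
then $\Pr[\hat T_a>t_{\thres}]\le\alpha$ under $H_0$, and $\Pr[\hat T_a\le t_{\thres}]\le4e^{-\lambda_2^2/8}$ under $H_1$.
\end{theorem}

\section{Discussion}

In Theorem \ref{thm:power} the constant $\nu$ is a free parameter of the threshold, so the guarantee depends on the kernel only through its boundedness and $\delta_K$. Our proofs for the split statistic do use \eqref{eq:nu}, to bound the variance of linear forms. A limitation of the method is that it needs a feature map. The NTK always has one, whereas the U-statistic analysis in \cite{CXmanifold} also covers kernels that are not positive semi-definite.

\appendix

\section{Proofs in Section \ref{sec:method}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lemma:key}]
Every bounded real random variable $U$ satisfies
\begin{equation}\label{eq:scalar}
\E e^{U-\E U}\le \E e^{U}\,\E e^{-U}\le(\E\cosh U)^2\le\E\cosh^2U\le\E e^{U^2}.
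\end{equation}
The four steps are Jensen's inequality, $ab\le(\frac{a+b}2)^2$, Jensen's inequality again, and $\cosh u\le e^{u^2/2}$.

Let $g\sim\calN(0,\frac38I_M)$ be independent of the $v_i$. Write $\E_g$ for the average over $g$ and $\E$ for the average over the $v_i$. For fixed $v$ we have $\ip gv\sim\calN(0,\frac38\|v\|^2)$. Hence $\E_ge^{\ip gv}=e^{3\|v\|^2/16}$, and $\E_ge^{\ip gv^2}=(1-\frac34\|v\|^2)^{-1/2}\le2$ when $\|v\|\le1$. Therefore
\[
\E\, e^{3\|S\|^2/16}
=\E_g\prod_i\E\, e^{a_i\ip g{v_i-\E v_i}}
\le\E_g\,\E\, e^{\sum_ia_i^2\ip g{v_i}^2}
\le\sum_ia_i^2\;\E\,\E_g\, e^{\ip g{v_i}^2}
\le2 .
\]
The first inequality applies \eqref{eq:scalar} to each $U=a_i\ip g{v_i}$ with $g$ fixed, and recombines the factors by independence. The second is convexity of the exponential, with weights $a_i^2$. All integrands are positive, so the averages may be interchanged.
\end{proof}

Inequality \eqref{eq:scalar} is a variant of the textbook bound $\E e^U\le\E e^{U^2}$ for centered $U$; see \cite[Section 2.5]{vershynin}. Keeping the uncentered variable on the right lets us use $\|v_i\|\le1$ in place of $\|v_i-\E v_i\|\le2$.

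\begin{proof}[Proof of Proposition \ref{prop:conc}]
Put $\sigma^2=1/n_X+1/n_Y\le2/N$. Apply the lemma to the vectors $\phi(x_i)$ with weights $1/(\sigma n_X)$ and $\phi(y_j)$ with weights $-1/(\sigma n_Y)$. Then $S=Z/\sigma$, so $\|S\|^2\ge N\|Z\|^2/2$. This gives the moment bound, and Markov's inequality gives \eqref{eq:tail}.
\end{proof}

\section{Proofs in Section \ref{sec:theory}}\label{app:B}

\subsection{Proof of Theorem \ref{thm:power}}\label{app:main}

\begin{proof}
Put $N=cn$ and $s=\sqrt{\nu/N}$, so that $t_{\thres}=4/N+4\lambda_1s$. Condition \eqref{eq:cond} says that
\[
3Ns>\max\{\lambda_1,\lambda_2\},\qquad \delta_K>8(\lambda_1+\lambda_2)s .
\]
Under $H_0$ we have $w=0$ and $\hat T=\|Z\|^2$. By \eqref{eq:tail} with $r=4\lambda_1s$,
\[
\Pr[\hat T>t_{\thres}]\le2e^{-3Ns\lambda_1/8}\le2e^{-\lambda_1^2/8}\le\alpha .
\]
Under $H_1$ we have $\delta_K=\|\hat w-Z\|^2\le2\hat T+2\|Z\|^2$. So $\hat T\le t_{\thres}$ forces $\|Z\|^2\ge\delta_K/2-t_{\thres}\ge4\lambda_2s-4/N$. By \eqref{eq:tail} and $2e^{3/8}<2.91$,
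\[
\Pr[\hat T\le t_{\thres}]\le2e^{3/8}\,e^{-3Ns\lambda_2/8}\le3e^{-\lambda_2^2/8}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:cond} and \ref{thm:full}}

In this subsection $N=c_an$, $s=\sqrt{\nu/N}$ and $Z_j=\hat w_j-w$. The vectors $Z_1$ and $Z_2$ are independent, and each satisfies Proposition \ref{prop:conc}. We have $\|w\|\le2$, $\|\hat w_1\|\le2$, and
\begin{equation}\label{eq:split}
\hat T_a=\|w\|^2+\ip w{Z_1}+\ip{\hat w_1}{Z_2}.
\end{equation}
Each of \eqref{eq:cond2} and \eqref{eq:cond3} gives $\lambda_k<3Ns$ for every $\lambda_k$ appearing in it. The linear forms in \eqref{eq:split} are handled by the standard computation behind Bernstein's inequality. We state it here and prove it after the theorems.

\begin{lemma}[Linear forms]\label{lemma:linear}
Under \eqref{eq:nu} we have $\|w\|^2\le4\sqrt\nu$, and the following hold for fixed $u\in\R^M$ and $j=1,2$.

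(1) If $\|u\|\le3N/2$, then $\E e^{\ip u{Z_j}}\le\exp(2\sqrt\nu\,\|u\|^2/N)$.

(2) If $\rho\ge1$, $\|u\|^2\le\min\{4,6\rho\sqrt\nu\}$ and $0<\lambda\le3Ns$, then $\Pr[\ip u{Z_j}\ge4\sqrt\rho\,\lambda s]\le e^{-\lambda^2/4}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
Consider the event, determined by $\calD_{tr}$,
\[
G=\big\{\|Z_1\|\le\nu/2\big\}\cap\big\{\ip w{Z_1}\ge-4\lambda_0s\big\}.
\]
The first entry of \eqref{eq:cond2} gives $N\nu^2>12.5\lambda_0^2$. By \eqref{eq:tail} and Lemma \ref{lemma:linear}(2) with $u=-w$ and $\rho=1$,
\[
\Pr[G^c]\le2e^{-3N\nu^2/128}+e^{-\lambda_0^2/4}\le3e^{-\lambda_0^2/4}\le\gamma .
\]
Fix a training set in $G$. Then $\|\hat w_1\|\le2\nu^{1/4}+\nu/2\le2.5\,\nu^{1/4}$. Since $2.5^2\le 6\cdot1.1$, Lemma \ref{lemma:linear}(2) applies to $Z_2$ with $u=\pm\hat w_1$ and $\rho=1.1$.

Under $H_0$, $\hat T_a=\ip{\hat w_1}{Z_2}$ and $t_{\thres}\ge4\sqrt{1.1}\,\lambda_1s$. The conditional probability of rejection is therefore at most $e^{-\lambda_1^2/4}\le\alpha$.

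Under $H_1$, by \eqref{eq:split} and the last entry of \eqref{eq:cond2}, the event $\hat T_a\le t_{\thres}$ forces
\[
-\ip{\hat w_1}{Z_2}\ge\delta_K-4\lambda_0s-t_{\thres}\ge4\sqrt{1.1}\,\lambda_2s .
\]
This has conditional probability at most $e^{-\lambda_2^2/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
Under $H_0$, $\hat T_a=\ip{Z_1}{Z_2}\le\max_j\|Z_j\|^2$. By \eqref{eq:tail},
\[
\Pr[\hat T_a>4\lambda_1s]\le4e^{-3Ns\lambda_1/8}\le4e^{-\lambda_1^2/8}=\alpha .
\]

Under $H_1$, condition \eqref{eq:cond3} gives $4\lambda_2s<\delta_K-t_{\thres}\le4\sqrt\nu$, so $\lambda_2<\sqrt N$. Multiplying by $\lambda_2<3\sqrt{\nu N}$ gives $\lambda_2^2<3N\sqrt\nu$. Put
\[
\eta=\frac{\lambda_2}{16s},\qquad b=\frac{2\sqrt\nu\,\eta^2}{N}=\frac{\lambda_2^2}{128\sqrt\nu}.
\]
Then $\eta\le3N/16$, $4b\le3N/32$ and $4b\delta_K\le\lambda_2^2/8$. In \eqref{eq:split}, average first over $Z_2$ by Lemma \ref{lemma:linear}(1). Then use $\|\hat w_1\|^2\le2\delta_K+2\|Z_1\|^2$ and the Cauchy--Schwarz inequality:
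\begin{align*}
\E\, e^{\eta(\delta_K-\hat T_a)}
&\le\E\, e^{-\eta\ip w{Z_1}+b\|\hat w_1\|^2}\\
&\le e^{2b\delta_K}\big(\E\, e^{-2\eta\ip w{Z_1}}\big)^{1/2}\big(\E\, e^{4b\|Z_1\|^2}\big)^{1/2}
\le\sqrt2\,e^{4b\delta_K}\le\sqrt2\,e^{\lambda_2^2/8}.
\end{align*}
The third inequality uses Lemma \ref{lemma:linear}(1) and Proposition \ref{prop:conc}. Since $\eta(\delta_K-t_{\thres})\ge\lambda_2^2/4$, Markov's inequality gives $\Pr[\hat T_a\le t_{\thres}]\le\sqrt2\,e^{-\lambda_2^2/8}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:linear}]
The matrix $\E_{x\sim p}\,\phi(x)\phi(x)^{\top}$ has squared Frobenius norm $\E_{x\sim p,\,y\sim p}K(x,y)^2\le\nu$. Hence, for every $u$,
\[
\ip u{\E_p\phi}^2\le\E_p\ip u\phi^2\le\sqrt\nu\,\|u\|^2,
\]
and the same holds for $q$. In particular $\|\E_p\phi\|$ and $\|\E_q\phi\|$ are at most $\nu^{1/4}$, so $\|w\|^2\le4\sqrt\nu$.

For $|x|\le3/2$, the power series gives $e^x-1-x\le\frac49(e^{3/2}-\frac52)x^2\le x^2$. Thus any $U$ with $|U|\le3/2$ satisfies
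\[
\E e^{U-\E U}\le e^{-\E U}(1+\E U+\E U^2)\le e^{\E U^2}.
\]
Apply this to the independent variables $\ip u{\phi(x)}/m_X$ and $-\ip u{\phi(y)}/m_Y$, where $x$ and $y$ run over the $j$-th parts of the two samples, of sizes $m_X,m_Y\ge N$. Their second moments sum to at most $2\sqrt\nu\,\|u\|^2/N$, which proves (1).

For (2), put $\eta=\lambda/(4\sqrt\rho\,s)\le3N/4$, so that $\|\eta u\|\le3N/2$. By (1) and Markov's inequality, the probability is at most $\exp(-\lambda^2+12\rho s^2\eta^2)=e^{-\lambda^2/4}$.
\end{proof}

\end{document}
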